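# How Much Can Regeneration Improve a Particle Filter? A Sharp Rate Given by the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The particle filter of Hu, Schön and Ljung redraws its predicted particles until their average likelihood reaches a threshold. We determine the exponential rate at which this step can bring the mean square error below the asymptotic variance of the ordinary filter. The number of particles tends to infinity first, and then the horizon $t$. Suppose that the likelihood $\rho$ is bounded, positive and nondegenerate, that $\phi^2\rho$ is bounded for the test function $\phi$, and that the expected number of draws per step is $e^{o(t)}$. Then no choice of thresholds gains more than a factor $g^{t+o(t)}$, where $g=(1+\sqrt5)/2$. Conversely, for every $1<\lambda<g$ there are finite state models, one for each $t$, in which thresholds just below the exact predictive likelihood gain a factor of order $\lambda^t$. In these models the expected number of draws per step is bounded by a constant depending only on $\lambda$.

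**Keywords:** Particle filter, regeneration, lower bound, variance reduction, feedback

## 1 Introduction

Hu, Schön and Ljung [6, 7] prove that a particle filter with $N$ particles approximates $E[\phi(x_t)|y_{1:t}]$ with mean square error at most $C_{t|t}/N$, for a class of unbounded functions $\phi$. Their filter discards and regenerates the whole predicted sample whenever its average likelihood is below a threshold $\gamma_s$. An error of order $1/N$ is already produced by the last resampling step, so any improvement must be in the constant. We ask how small the thresholds can make that constant.

If the thresholds are fixed strictly below the predictive likelihoods, the first draw is accepted with probability tending to one. The limit law of the error is then that of the ordinary filter, a Gaussian law with some variance $\sigma_t^2$. If the thresholds come within order $N^{-1/2}$ of the predictive likelihoods, the test becomes sensitive to errors made at earlier times. Regeneration then acts as a feedback on the Monte Carlo error.

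Our contributions are the following.

- A lower bound for all thresholds, including adaptive ones chosen with full knowledge of the model. Under conditions H0–H3 below, with $e^{o(t)}$ expected draws per step, the constant is at least $g^{-t-o(t)}\sigma_t^2$. See Theorem 4.1.
- For each $1<\lambda<g$, models depending on $t$ in which the constant is $O(\lambda^{-t}\sigma_t^2)$ at bounded expected cost per step. Hence the base $g$ is exact. See Theorems 4.2 and 4.3.
- An inequality for sums of Gaussian variables that are truncated adaptively from one side. See Lemma 4.1.

The results in [6, 7], and their extension to general importance distributions in [11], are upper bounds. We know of no earlier result on the gain that this regeneration step can provide. Central limit theorems for the ordinary filter are given in [2, 3, 9], and we use their decomposition into local errors. Rejection control and alive filters [4, 8, 14] also use a random number of simulations, but they work with individual particles rather than whole samples.

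The closest ideas come from experimental design. Rerandomization reduces variance by rejecting unbalanced samples [12] and leads to truncated Gaussian limits [10]. In its sequential form, later groups compensate for earlier imbalance [16]. There the designer chooses a symmetric balance criterion, whereas here the criterion is prescribed and one-sided. One-sidedness is what gives a base $g$ that does not grow with the budget. Our example stabilizes an unstable linear recursion with limited resources, in the spirit of the data rate theorems of control theory [13].

Sections 2 and 3 fix the model and the algorithm. Section 4 contains the results, and Section 5 concludes.

## 2 Model Setting and Optimal Filter

The state $x_s$ is a Markov chain with initial law $\pi_{0|0}=\pi_0$ and kernel $K$. The observations $y_{1:t}$ are fixed, and $\rho_s(x)=\rho(y_s|x)$ is the likelihood. Write $(\nu,f)=\int f\,d\nu$. The optimal filter satisfies

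$$
(\pi_{s|s-1},f)=(\pi_{s-1|s-1},Kf),\qquad (\pi_{s|s},f)=(\pi_{s|s-1},w_sf),
$$

where $w_s=\rho_s/\ell_s$ and $\ell_s=(\pi_{s|s-1},\rho_s)$ is the predictive likelihood.

Given a test function $\phi$, define backwards in time

$$
f_t=\phi-(\pi_{t|t},\phi),\qquad h_s=w_sf_s,\qquad f_{s-1}=Kh_s. \tag{1}
$$

Then $(\pi_{s|s},f_s)=0$ for every $s$.

## 3 Particle Filtering

For each $N$, let $\alpha=(\alpha^i_j)$ be a deterministic doubly stochastic $N\times N$ matrix. The algorithm of [7] performs step (0), followed by steps (1)–(3) for $s=1,\dots,t$.

(0) Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$.

(1) Independently for each $i$, choose the parent $x^j_{s-1}$ with probability $\alpha^i_j$ and move it by $K$ to obtain $\tilde x^i_s$. Let $\tilde\pi^N_{s|s-1}$ be the empirical measure. Repeat this entire draw until $(\tilde\pi^N_{s|s-1},\rho_s)\ge\gamma_s$.

(2) Weight the accepted particles in proportion to $\rho_s$, obtaining $\tilde\pi^N_{s|s}$.

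(3) Draw $x_s^1,\dots,x_s^N$ independently from $\tilde\pi^N_{s|s}$. Their empirical measure is $\pi^N_{s|s}$.

The *ordinary filter* has all $\gamma_s=0$. With $\alpha=I$ it is the filter of [5]. In general we allow $\gamma_s$ to depend on $N$ and on all particles retained before time $s$.

Let $p_s$ be the conditional probability that one draw is accepted, and let $M_s$ be the number of draws at time $s$. Then $EM_s=E[1/p_s]$. We say that the thresholds have *budget* $B\in[1,\infty)$ if

$$
\limsup_{N\to\infty}EM_s\le B,\qquad s=1,\dots,t. \tag{2}
$$

Denote the laws of the retained particles with and without regeneration by $P$ and $P_0$.

**Proposition 3.1** *Under (2), $P_0(A_N)\to0$ implies $P(A_N)\to0$.*

**Proof.** For large $N$ the algorithm terminates almost surely, and

$$
\frac{dP}{dP_0}=\prod_{s=1}^t\frac{I\{(\tilde\pi^N_{s|s-1},\rho_s)\ge\gamma_s\}}{p_s}. \tag{3}
$$

Thus $P(A_N)\le\delta^{-t}P_0(A_N)+\sum_sP(p_s<\delta)$ for every $\delta>0$. By Markov's inequality, the upper limit is at most $tB\delta$. □

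## 4 The Best Possible Gain

Throughout, $g=(1+\sqrt5)/2$, and $Q$ is the standard Gaussian tail function. Integrating the Gaussian density over $[z,z+1]$ gives

$$
Q(z)\ge e^{-(z+2)^2/2},\qquad z\ge0. \tag{4}
$$

### 4.1 Auxiliary Lemmas

The first lemma uses two features of regeneration. A limited budget cannot make rare values much more frequent, and a lower threshold cannot suppress large values.

**Lemma 4.1** *Let $G\sim\mathcal N(0,D^2)$ and $B\ge1$. Suppose that $Z_1,\dots,Z_t$ satisfy, for all $z\ge0$,*

$$
P(|Z_s|>z)\le2Be^{-z^2/2},\qquad P(Z_s\ge z\,|\,G,Z_1,\dots,Z_{s-1})\ge Q(z). \tag{5}
$$

*For real numbers $b_s$, put $\Xi=G+\sum_sb_sZ_s$ and $\sigma^2=D^2+\sum_sb_s^2$. Then, for every integer $L\ge1$,*

$$
E\Xi^2\ge\sigma^2g^{-t}\exp\left\{-\frac{6t}{L}-C_0L^2g^L\log(8Bt)\right\}, \tag{6}
$$

*where $C_0$ is an absolute constant.*

**Proof.** Put

$$
\Delta=(E\Xi^2)^{1/2},\qquad T_u=\sum_{s>u}|b_s|,\qquad a=\sqrt{2\log(8Bt)}\ge2.
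$$

The first part of (5) gives

$$
P\left(\max_s|Z_s|>y+a\right)\le\tfrac14e^{-y^2/2},\qquad y\ge0. \tag{7}
$$

Fix $0\le u<t$ and let $v=\min(u+L,t)$. We bound $T_u$ in terms of $T_v$ by means of two rare events, one driving $\Xi$ upwards and the other downwards.

**1: Sizes of the deviations.** Split $\{u+1,\dots,v\}$ into $I^+=\{s:b_s\ge0\}$ and $I^-=\{s:b_s<0\}$. Let $\Lambda=4(L+3)a$ and $S_u^+=S_u^-=0$. For $s\in I^+$ define

$$
z_s=S^-_{s-1}+\Lambda,\qquad S^+_s=\sqrt{(S^+_{s-1})^2+z_s^2},\qquad S^-_s=S^-_{s-1}.
$$

For $s\in I^-$ use the same definitions with the signs exchanged.

Consider the norm

$$
\|(x,y)\|^2=\max\{x^2+y^2/g,\ y^2+x^2/g\}.
$$

Since $1+1/g=g$, we have

$$
\left\|\left(\sqrt{x^2+y^2},\,y\right)\right\|^2=x^2+gy^2\le g\|(x,y)\|^2 .
$$

Also $\sqrt{x^2+(y+\Lambda)^2}\le\sqrt{x^2+y^2}+\Lambda$. It follows that

$$
\|(S^+_s,S^-_s)\|\le\sqrt g\,\|(S^+_{s-1},S^-_{s-1})\|+\Lambda,
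$$

and therefore

$$
S_v^\pm\le4\Lambda g^{L/2}. \tag{8}
$$

**2: The upward event.** Let

$$
A_u=\Big\{\Big|G+\sum_{s\le u}b_sZ_s\Big|\le2\Delta+aT_u\Big\}.
$$

This event contains $\{|\Xi|\le2\Delta,\ \max_s|Z_s|\le a\}$, so $P(A_u)\ge1/2$. Put $q_s=S_s^++(s-u+1)a$, and for $u<s\le v$ define

$$
A_s=\begin{cases}A_{s-1}\cap\{Z_s\ge z_s\},&s\in I^+,\\ A_{s-1}\cap\{Z_s\le q_s\},&s\in I^-.\end{cases}
$$

We claim that $P(A_s)\ge e^{-q_s^2/2}$. This holds for $s=u$.

If $s\in I^+$, then (4) and the second part of (5) give

$$
P(A_s)\ge\exp\{-[q_{s-1}^2+(z_s+2)^2]/2\}.
$$

The triangle inequality in the plane shows that $q_{s-1}^2+(z_s+2)^2\le q_s^2$.

If $s\in I^-$, then $q_s=q_{s-1}+a$, and (7) gives

$$
P(A_s)\ge\tfrac34e^{-q_{s-1}^2/2}\ge e^{-q_s^2/2}.
$$

This proves the claim.

By (7) and Markov's inequality, there is an outcome in $A_v$ with $\max_s|Z_s|\le q_v+a$ and $|\Xi|\le2\Delta e^{q_v^2/4}$. At this outcome,

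$$
2\Delta e^{q_v^2/4}\ge-2\Delta-aT_u+\sum_{I^+}|b_s|z_s-\sum_{I^-}|b_s|q_s-(q_v+a)T_v.
$$

By (8), $q_v\le q:=5\Lambda g^{L/2}$. Substituting the definition of $q_s$ yields

$$
\sum_{I^+}|b_s|z_s-\sum_{I^-}|b_s|S^+_{s-1}\le\frac\Lambda4T_u+S_v^+T_v+4\Delta e^{q^2/4}. \tag{9}
$$

**3: Combining the two directions.** The same argument applied to $-\Xi$ gives (9) with the signs $\pm$ exchanged. In the sum of the two inequalities, every $|b_s|$ on the left has coefficient exactly $\Lambda$. Thus

$$
\Lambda(T_u-T_v)\le\frac\Lambda2T_u+8\Lambda g^{L/2}T_v+8\Delta e^{q^2/4},
$$

which implies

$$
T_u\le18g^{L/2}T_v+\Delta e^{q^2/4}.
$$

Iterating over $u=0,L,2L,\dots$ and using $T_t=0$, we obtain

$$
T_0\le2\cdot18^{t/L}g^{t/2}e^{q^2/4}\Delta.
$$

Finally, (7) gives $(EZ_s^2)^{1/2}\le a+1$. Hence $D\le\Delta+(a+1)T_0$, and so $\sigma\le\Delta+(a+2)T_0$. Since $2\log18<6$ and $q^2/2\le6400L^2g^L\log(8Bt)$, inequality (6) follows. □

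The next two lemmas are needed for the example. Put $\psi(x)=x/(1+x/6)$, which is increasing and 1-Lipschitz on $[0,\infty)$.

**Lemma 4.2** *Let $n\sim\mathrm{Bin}(N,\epsilon)$, with $\epsilon\le1/4$ and $m=N\epsilon\ge1$. Let $j\in[m,3m]$ be an integer. Then*

$$
P(n\ge j)\ge Q\left(\frac{j-m}{\sqrt{m(1-\epsilon)}}\right). \tag{10}
$$

*Moreover, for $j'\le j$ and $y\ge0$,*

$$
P\left(\sqrt m\,\psi\big((n-j)^+/m\big)>y\ \middle|\ n\ge j'\right)\le\frac{e^{-y^2/2}}{Q(2)}. \tag{11}
$$

**Proof.** Inequality (10) is Slud's inequality [15], which holds for $\epsilon\le1/4$ and integers $N\epsilon\le j\le N$.

The binomial law is log-concave, so for each integer $i\ge1$ the ratio $P(n\ge j+i)/P(n\ge j)$ is nonincreasing in $j$. Using this, (10) at $\lceil m\rceil$, and Bernstein's inequality, we get

$$
P(n\ge j+i\,|\,n\ge j')\le\frac{P(n\ge\lceil m\rceil+i)}{P(n\ge\lceil m\rceil)}\le\frac1{Q(2)}\exp\left\{-\frac{i^2}{2(m+i/3)}\right\}.
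$$

Since $1+x/3\le(1+x/6)^2$, we have $i^2/(m+i/3)\ge m\psi(i/m)^2$. Take the least $i$ with $\sqrt m\,\psi(i/m)>y$. If there is none, the event in (11) is empty. □

Call a nonnegative variable $O$ *standard* if its conditional tail, given the past, is at most $e^{-x^2/2}$ for all $x\ge0$. A variable with conditional tail at most $ce^{-x^2/2}$, where $c\ge1$, is bounded by $\sqrt{2\log c}$ plus a standard variable.

**Lemma 4.3** *Let $(O_i)$ be a finite adapted sequence of standard variables, and let $c_i\ge0$ be constants, not all zero. Then $\sum_ic_iO_i$ has $L^2$ norm at most $\sqrt2\sum_ic_i$, and for $x\ge0$,*

$$
P\Big(\sum_ic_iO_i>\sqrt2\sum_ic_i+x\Big)\le\exp\left\{-\frac{x^2}{2\sum_ic_i^2}\right\}.
$$

**Proof.** Let $G_i$ be independent standard Gaussian vectors in the plane, so that $P(|G_i|>x)=e^{-x^2/2}$. Replace $O_i$ by $|G_i|$ one term at a time, starting from the last. Each replacement increases the sum stochastically. The norm bound now follows from Minkowski's inequality. The function $\sum_ic_i|G_i|$ is Lipschitz with constant $(\sum_ic_i^2)^{1/2}$, so Gaussian concentration [1] gives the tail bound. □

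### 4.2 A Lower Bound for All Thresholds

We use the following conditions, for $s=1,\dots,t$.

**H0.** $\rho_s$ is bounded and positive.

**H1.** $(\pi_{s-1|s-1},K(\rho_s^2)-(K\rho_s)^2)>0$.

**H2.** $\phi^2\rho_t$ is bounded.

**H3.** $N^{-1}\sum_{i,j}(\alpha^i_j)^2\to\kappa$ for some $\kappa\in[0,1]$.

**Remark 4.1** H1 says that the parent does not determine the likelihood of its child. H2 is the growth condition of [7] with $p=2$, imposed only at the final time. H3 always holds along a subsequence. The choice $\alpha=I$ gives $\kappa=1$, and $\alpha^i_j=1/N$ gives $\kappa=0$.

Define

$$
\mathcal C_s(f,f')=\mathrm{Cov}_{\pi_{s|s-1}}(f,f')-\kappa\,\mathrm{Cov}_{\pi_{s-1|s-1}}(Kf,Kf'),
$$

$$
\sigma_t^2=\sum_{s=0}^t(\pi_{s|s},f_s^2)+\sum_{s=1}^t\mathcal C_s(h_s,h_s). \tag{12}
$$

All terms in (12) are nonnegative. The proof below also identifies $\sigma_t^2$ as the variance in the central limit theorem for the ordinary filter.

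**Theorem 4.1** *If H0–H3 hold and the thresholds have budget $B$, then for every integer $L\ge1$,*

$$
\liminf_{N\to\infty}N\,E\left|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\right|^2\ge\sigma_t^2\,g^{-t}\exp\left\{-\frac{6t}L-C_0L^2g^L\log(8Bt)\right\}. \tag{13}
$$

**Proof.** Put $e_s=\sqrt N(\pi^N_{s|s},f_s)$, so that $e_t$ is the normalized error. We show that its subsequential limits have the form required by Lemma 4.1.

Under $P_0$, the predicted, weighted and resampled particle measures converge in probability on each bounded function [7, Theorem 4.1 and its proof]. By Proposition 3.1, they also do so under $P$.

**1: Initialization and resampling.** Let $U_0=e_0$ and

$$
U_s=\sqrt N(\pi^N_{s|s}-\tilde\pi^N_{s|s},f_s).
$$

Given the preceding particles, each $U_s$ is a normalized sum of centered i.i.d. variables. By H0 and H2, the functions $h_s$, the functions $f_s$ with $s<t$, and $w_tf_t^2$ are bounded. Hence the conditional variances converge in probability, as do the conditional expectations of $f_s^2I\{|f_s|>M\}$ for each $M$. By Lindeberg's theorem, the conditional law of $U_s$ converges in probability to $\mathcal N(0,(\pi_{s|s},f_s^2))$.

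**2: Prediction.** For a single draw in step (1) and bounded $f$, put

$$
\xi_s(f)=\sqrt N\left[(\tilde\pi^N_{s|s-1},f)-(\pi^N_{s-1|s-1},Kf)\right].
$$

Its conditional mean is zero. Its conditional variance is

$$
(\pi^N_{s-1|s-1},K(f^2))-N^{-1}|\alpha v|^2,\qquad v_j=Kf(x^j_{s-1}).
$$

Given the preceding weighted sample, the $v_j$ are bounded and i.i.d. Write $v=\bar v\mathbf 1+v^\circ$, where $\bar v$ is their conditional mean. Double stochasticity gives

$$
|\alpha v|^2=N\bar v^2+2\bar v\sum_jv^\circ_j+|\alpha v^\circ|^2.
$$

The last term has conditional mean $\mathrm{Var}(v_1)\|\alpha\|_F^2$. Its conditional variance is $O(\|\alpha^T\alpha\|_F^2)=O(N)$, because $\alpha$ has operator norm one. By H3, the conditional variance of $\xi_s(f)$ therefore tends in probability to $\mathcal C_s(f,f)$. Covariances follow by polarization.

By H1, $\tau_s^2=\mathcal C_s(w_s,w_s)>0$. Define

$$
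Z_s=\frac{\xi_s(w_s)}{\tau_s},\qquad b_s=\frac{\mathcal C_s(h_s,w_s)}{\tau_s},\qquad W_s=\xi_s(h_s)-b_sZ_s.
$$

For a single draw, Lindeberg's theorem shows that the conditional law of $(Z_s,W_s)$ converges in probability to

$$
\mathcal N(0,1)\otimes\mathcal N(0,d_s^2),\qquad d_s^2=\mathcal C_s(h_s,h_s)-b_s^2. \tag{14}
$$

**3: Regeneration.** From now on $(Z_s,W_s)$ refers to the accepted draw. Acceptance means $Z_s\ge\theta_s$, for a number $\theta_s$ determined by the past.

The first marginal in (14) is continuous. Hence, for a single draw, the conditional expectation of $F(Z,W)I\{Z\ge\theta\}$ converges uniformly in $\theta$, for each bounded continuous $F$. We may divide by $p_s$, because $1/p_s$ is bounded in probability. The conditional law of the accepted pair is thus asymptotic to (14), with the first factor conditioned on $[\theta_s,\infty)$. In particular,

$$
P(Z_s\ge z\,|\,\text{past})\ge Q(z)-o_P(1). \tag{15}
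$$

For bounded continuous $F\ge0$, splitting according to whether $p_s\ge\delta$ gives

$$
\limsup_NEF(Z_s)\le B\int F\,d\mathcal N(0,1)+B\delta\sup F. \tag{16}
$$

Here $\delta>0$ is arbitrary.

**4: Update and passage to the limit.** By (1),

$$
e_s=U_s+\frac{e_{s-1}+b_sZ_s+W_s}{(\tilde\pi^N_{s|s-1},w_s)},
$$

and the denominator tends to one in probability. Take a subsequence attaining the lower limit in (13). Then take a further subsequence along which the tight vector

$$
(U_0,Z_1,W_1,U_1,\dots,Z_t,W_t,U_t)
$$

converges in law. We keep the same letters for the limit. Along this subsequence $e_t$ converges in law to

$$
\Xi=G+\sum_sb_sZ_s,\qquad G=\sum_sU_s+\sum_sW_s.
$$

By steps 1 and 3, each limiting $U_s$ and $W_s$ is centered Gaussian and independent of all variables listed before it. Thus $G\sim\mathcal N(0,D^2)$, with $D^2+\sum_sb_s^2=\sigma_t^2$.

Inequality (16) gives the first part of (5). Next, multiply (15) by a nonnegative bounded continuous function of the earlier variables and pass to the limit. This shows that the conditional tail of $Z_s$, given those variables, is at least $Q$. The later $U$'s and $W$'s are jointly independent of $Z_s$ and its predecessors, so conditioning on them as well changes nothing. This gives the second part of (5).

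Fatou's lemma and Lemma 4.1 now prove (13). For the ordinary filter there is no truncation, and $\Xi\sim\mathcal N(0,\sigma_t^2)$. □

**Remark 4.2** A relative entropy argument gives a bound whose base grows with the budget. By (3), the entropy of $P$ relative to $P_0$ is at most $t\log B+o(1)$. For $c>0$, the variational formula for entropy then gives

$$
c\liminf_NEe_t^2\ge\tfrac12\log(1+2c\sigma_t^2)-t\log B.
$$

If $\sigma_t^2>0$, choosing $1+2c\sigma_t^2=eB^{2t}$ yields the lower bound $e^{-1}B^{-2t}\sigma_t^2$. This is better than (13) for $B<\sqrt g$. Theorem 4.1 shows that the base of the gain never exceeds $g$, however large a fixed $B$ is.

### 4.3 An Example Attaining the Rate

**Theorem 4.2** *For every $\lambda>1$ there is a constant $C_\lambda$ with the following property. For each $t$ there are a finite state model and a bounded $\phi$, satisfying H0–H2 with $\sigma_t^2>0$, such that the following holds for any matrices satisfying H3. If $N\ge C_\lambda(49\lambda)^t$ and*

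$$
(1-N^{-1/2})\ell_s\le\gamma_s\le\ell_s,\qquad s=1,\dots,t,
$$

*then the algorithm terminates almost surely and*

$$
N\,E\left|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\right|^2\le C_\lambda\lambda^{-t}\sigma_t^2. \tag{17}
$$

*If also $\lambda<g$, then $EM_s\le C_\lambda$ for every $s\le t$.*

**Proof.** Put

$$
k=\frac{\lambda}{1+\lambda},\qquad \epsilon_s=\epsilon(49\lambda)^{s-t},\qquad \eta=7\sqrt\epsilon.
$$

The small number $\epsilon$ will depend only on $\lambda$. We require from the start that $\eta\le1/(2\sqrt\lambda)$ and $N\epsilon_1\ge1$. Constants denoted by $C$ depend on $\lambda$, but not on $\epsilon$, $s$, $t$ or $N$.

**1: Initialization.** Let the noises $\zeta_s$ be independent, with $\zeta_s=1/\epsilon_s-1$ with probability $\epsilon_s$ and $\zeta_s=-1$ otherwise. They have mean zero. Starting from $\chi_0=0$ and $r_0=1$, define

$$
r_s=1+\frac{\zeta_s-k\chi_{s-1}/7}{6},\qquad \chi_s=\frac{\zeta_s-\chi_{s-1}/7}{r_s}. \tag{18}
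$$

The state is $(s,\chi_s,r_s)$, its likelihood is $r_s$, and $\phi$ is the coordinate $\chi$.

If $|\chi_{s-1}|\le7$, then $\zeta_s-k\chi_{s-1}/7\ge-2$ and $r_s\ge2/3$. Moreover,

$$
\chi_s=\psi(\zeta_s-k\chi_{s-1}/7)-\frac{(1-k)\chi_{s-1}}{7r_s}.
$$

The first term lies in $[-3,6)$, and the second has modulus at most $3/4$. Hence $|\chi_s|\le7$ for all $s$, and H0–H2 hold. Induction in (18) gives $\ell_s=1$ and $(\pi_{s|s},\chi)=0$.

From (1), $h_s=(-1/7)^{t-s}(\zeta_s-\chi_{s-1}/7)$ and $Kh_1=0$. Keeping only the term $\mathcal C_1(h_1,h_1)$ in (12), we find

$$
\sigma_t^2\ge49^{1-t}\left(\frac1{\epsilon_1}-1\right)\ge\frac{\lambda^{t-1}}{2\epsilon}. \tag{19}
$$

We follow the scaled error

$$
R_s=\sqrt{N\epsilon_s}\,(\pi^N_{s|s},\chi),\qquad R_0=0,
$$

through its positive and negative parts $R_s^\pm$.

**2: Prediction.** Fix $s$, condition on the past, and let $m=N\epsilon_s\ge1$. In a single draw, let $V$ be the average of $\chi$ over the chosen parents, and let $d$ be the average of the new noises. Then $d=n/m-1$, where $n\sim\mathrm{Bin}(N,\epsilon_s)$ is independent of the parents.

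Put $R'=\sqrt{N\epsilon_{s-1}}\,V$, so that $\sqrt m\,V/7=\sqrt\lambda\,R'$. By double stochasticity, $R'$ has conditional mean $R_{s-1}$. Hoeffding's inequality gives, for a single draw,

$$
P(|R'-R_{s-1}|>\eta x)\le2e^{-x^2/2}. \tag{20}
$$

The average likelihood of the draw is

$$
\bar r=1+\delta/6,\qquad \delta=d-kV/7.
$$

Since $\gamma_s\le1$, acceptance means $n\ge j'$ for some

$$
j'\le j:=\lceil m(1+kV^+/7)\rceil\in[m,3m].
$$

By (10), the acceptance probability given the parents is at least

$$
Q\left(\frac{k\sqrt\lambda\,R'^++1}{\sqrt{1-\epsilon}}\right).
$$

By (20), $R'\le R_{s-1}+2\eta$ with probability at least $1/2$. Using (4), we conclude that

$$
\frac2{p_s}\le\exp\left\{\tfrac12(\beta R^+_{s-1}+C)^2\right\},\qquad \beta=k\sqrt{\frac{\lambda}{1-\epsilon}}. \tag{21}
$$

In particular, $p_s>0$ and the step terminates.

From now on the variables refer to the accepted draw. Conditioning on acceptance multiplies probabilities by at most $1/p_s$. Hence (20) and (21) give

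$$
|R'-R_{s-1}|\le\eta(\beta R^+_{s-1}+C+O'_s), \tag{22}
$$

where $O'_s$ is standard.

**3: Update.** By (18), the weighted mean of $\chi$ is exactly

$$
\tilde V=\frac{d-V/7}{\bar r}=\frac{\delta-(1-k)V/7}{\bar r}.
$$

Acceptance ensures that $\delta\ge-6N^{-1/2}$ and $\bar r\ge1-\eta$. With $o=(d-kV^+/7)^+$, we obtain

$$
\tilde V^+\le\psi(o)+\frac{V^-}{7(1-\eta)},\qquad \tilde V^-\le\frac{6N^{-1/2}+(1-k)V^+/7}{1-\eta}. \tag{23}
$$

The second bound is immediate. For the first, if $V\ge0$, then $\tilde V\le\delta/\bar r\le\psi(\delta^+)=\psi(o)$. If $V<0$, then $\bar r\ge1+d/6$, so $d/\bar r\le\psi(d^+)=\psi(o)$.

Given the accepted parents, $n$ is binomial conditioned on $n\ge j'$. Also $o\le((n-j)^++1)/m$. By (11),

$$
\sqrt m\,\psi(o)\le C+O_s,
$$

where $O_s$ is standard given the past and the accepted parents. Thus $\tilde R=\sqrt m\,\tilde V$ satisfies

$$
\tilde R^+\le C+O_s+\frac{\sqrt\lambda}{1-\eta}R'^-,\qquad \tilde R^-\le C+\frac{(1-k)\sqrt\lambda}{1-\eta}R'^+. \tag{24}
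$$

**4: Resampling.** Hoeffding's inequality gives $|R_s-\tilde R|\le\eta(2+O''_s)$, where $O''_s$ is standard given everything before resampling. Combining this with (22) and (24), we get the componentwise inequality

$$
\begin{pmatrix}R_s^+\\R_s^-\end{pmatrix}\le A_\eta\begin{pmatrix}R_{s-1}^+\\R_{s-1}^-\end{pmatrix}+O_s\begin{pmatrix}1\\0\end{pmatrix}+C(1+\eta O'_s+\eta O''_s)\begin{pmatrix}1\\1\end{pmatrix}, \tag{25}
$$

where

$$
A_\eta=\begin{pmatrix}0&\sqrt\lambda\\(1-k)\sqrt\lambda&0\end{pmatrix}+C\eta\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

Since $A_0^2=\lambda(1-k)I=kI$ and $k<1$, the powers of $A_\eta$ decay geometrically, uniformly for small $\eta$. Iterating (25) and applying Lemma 4.3 gives $ER_t^2\le C$. The left side of (17) equals $ER_t^2/\epsilon$, so (19) proves (17).

**5: Expected cost.** The first component of the iterated inequality has the form

$$
R_s^+\le C+\sum_{i=1}^s(c_iO_i+c_i'O_i'+c_i'O_i''),\qquad c_i=(A_\eta^{s-i})_{11}.
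$$

The coefficients are deterministic and nonnegative, with $\sum_ic_i\le C$ and $\sum_ic_i'\le C\eta$. The sum of all their squares is at most

$$
\nu(\eta)=\sum_{i\ge0}\left[(A_\eta^i)_{11}\right]^2+C\eta^2.
$$

By Lemma 4.3,

$$
P(R_s^+>C+x)\le e^{-x^2/(2\nu(\eta))},\qquad x\ge0.
$$

In view of (21), $E[1/p_s]$ is bounded uniformly in $s$, $t$ and $N$ as soon as $\beta^2\nu(\eta)<1$.

As $\epsilon\to0$, dominated convergence gives $\nu(\eta)\to1/(1-k^2)$. Therefore

$$
\beta^2\nu(\eta)\longrightarrow\frac{\lambda k^2}{1-k^2}=\frac{\lambda^3}{1+2\lambda}.
$$

Since $\lambda^3-2\lambda-1=(\lambda+1)(\lambda^2-\lambda-1)$, this limit is less than one exactly when $\lambda<g$. Choosing $\epsilon$ small enough completes the proof. □

**Remark 4.3** The example fits the setting of [7], where the model has densities. Represent each state by its own unit interval and draw uniformly within that interval. Then $K$ has a bounded density. Take $y_s=H(x_s)+\text{standard Gaussian noise}$, where $H=\sqrt{2\log(r_{\max}/r)}$ and $r_{\max}$ is the largest value of $r$. For the record $y_s=0$, the likelihood is a constant multiple of $r$. The thresholds $\gamma_s=(1-N^{-1/2})\ell_s$ satisfy the requirement $0<\gamma_s<\ell_s$ of [7] for each $N>1$.

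**Remark 4.4** Inequality (17) also holds for $\lambda>g$, so the budget condition cannot be dropped from Theorem 4.1. For such $\lambda$, taking $6/L<\log(\lambda/g)$ in (13) shows that the budget of the example is infinite or grows at least exponentially in $t$.

To state the combined result, fix any matrices satisfying H3. Let $\mathcal R_t(B)$ be the infimum of

$$
\frac1{\sigma_t^2}\liminf_{N\to\infty}N\,E\left|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\right|^2
$$

over all models, records and test functions satisfying H0–H2 with $\sigma_t^2>0$, and over all thresholds with budget $B$.

**Theorem 4.3** *If $B_t\to\infty$ and $\log B_t=o(t)$, then*

$$
\lim_{t\to\infty}\mathcal R_t(B_t)^{1/t}=\frac1g=\frac{\sqrt5-1}2.
$$

*The limit is unchanged if only deterministic thresholds with $0<\gamma_s<\ell_s$ are allowed.*

**Proof.** By Theorem 4.1, the lower limit is at least $g^{-1}e^{-6/L}$ for every $L$. For each $1<\lambda<g$, we eventually have $B_t\ge C_\lambda$. Theorem 4.2, with $\gamma_s=(1-N^{-1/2})\ell_s$, then bounds the upper limit by $1/\lambda$. Let $L\to\infty$ and $\lambda\uparrow g$. □

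## 5 Conclusions

Regeneration can lower the asymptotic mean square error of a particle filter exponentially in the horizon, while increasing the expected work by only a constant factor. Under H0–H3, for budgets that tend to infinity subexponentially, the best base is the golden ratio.

The models that approach this rate are extremal. They depend on the horizon and have sharply peaked likelihoods. Our bound for them requires exponentially many particles and thresholds set from the predictive likelihood to relative precision $N^{-1/2}$. We do not claim comparable gains in typical applications, and we have not determined the best base for a fixed finite budget.
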